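# Exact Recovery across a Thin Gap in the Square Geometric Block Model

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction
2. Impossibility: Loose Vertices
3. Coarse Geometry: Counting Neighbors
4. Fine Geometry: Sharpening the Charts
5. Exact Recovery for the SGBM

## 1 Introduction

Suppose that two clusters of points are separated by empty space, and that we are told only which pairs of points are close. How much empty space is needed before every point can be assigned to its cluster? We answer this question, with the sharp constant, for the Square Geometric Block Model of Boix [6].

### 1.1 The Square Geometric Block Model (SGBM)

**Definition 1** ([6]). *To sample $G\sim\mathsf{SGBM}(n,D,T)$, draw independent uniform labels $X_v\in\{-1,+1\}$ for $v\in[n]$. Independently place each $p_v$ uniformly in the axis-parallel unit square centered at $(X_vD/2,0)$. Join $u$ and $v$ when $|p_u-p_v|\le T$.*

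An algorithm is given $G$ and the parameters, but not the points.

### 1.2 Recovery regimes

**Definition 2.** *The error $\mathrm{err}(\hat X)$ of a labelling is its Hamming distance from $\{X,-X\}$. Exact recovery means that $\mathrm{err}(\hat X)=0$ with high probability.*

Boix studies weak recovery, which only asks to beat random guessing. He sets exact recovery aside because, in the Gaussian version of the model, even the points do not determine the labels. The same is true of the SGBM for fixed $D<1$. At the other extreme, if $D>1+T$ then no edge joins the two squares. In between, the points determine the labels, but the graph may not.

**Theorem 3.** *Suppose that $T\to0$ and $nT^2/\log n\to\infty$. Write*

$$D=1+a\,\frac{\log(1/T)}{2nT},\qquad a=a(n)\ge 0 .$$

1. *If $T^{a-1}\to\infty$, then every estimator has $\mathrm{err}(\hat X)\ge cT^{a-1}$ with high probability, where $c>0$ is absolute.*
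2. *For all constants $a_0,\varepsilon>0$ there is a polynomial-time algorithm such that, whenever $a\ge a_0$, it has $\mathrm{err}(\hat X)\le T^{(1-\varepsilon)a-1}$ with high probability.*

*In particular, exact recovery is efficiently solvable if $\liminf a>1$, and impossible if $\limsup a<1$.*

For fixed $a\in(0,1)$, the theorem also gives the optimal number of errors, $T^{a-1+o(1)}$. Running time is measured in real arithmetic operations. We do not treat degree $\Theta(\log n)$, and we prove no upper bound at $D=1$.

Notice how small the critical gap is. For $T=n^{-1/10}$ it equals $\frac1{20}n^{-9/10}\log n$, whereas a typical point is at distance of order $n^{-1/2}$ from its nearest neighbor.

### 1.3 Earlier work

Weak recovery in the geometric models of [6] is discussed further in [2]. Exact recovery has been studied in geometric models whose connection rule depends on the labels, with hidden locations [11, 16] or observed locations [12]. Ameen and Maitra [3] estimate a straight community boundary using observed locations and label-dependent radii. Fernandez and Zhu [10] prove exact recovery for a high-dimensional Gaussian mixture. To our knowledge, the gap needed in the SGBM has not been considered.

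The closest work reconstructs the points of a random geometric graph [4, 8, 9]. In the unit square, at polynomial degree, Dani, Díaz, Hayes and Moore [8] achieve error $O\big((nT^2)^{-2/3}+\sqrt{\log n/n}\big)$. This is much larger than the critical gap.

One should not expect any bound on the maximum position error to give Theorem 3. A given vertex can be moved a distance $h$ without changing $G$ with probability about $e^{-2nTh}$. This suggests an unavoidable maximum error of order $\log n/(nT)$, which exceeds the critical gap by an unbounded factor when $T=n^{-o(1)}$. We will instead control the average error along every line and circle.

We borrow several ideas. Section 3.2 follows the common-neighbor method of [8]. The update in Section 4 resembles the perceptron-type iterations of one-bit compressed sensing [13], and it uses fresh samples at each step as in [14]. Its convergence rests on an infinitesimal analogue of the Beckman–Quarles theorem [5]. Finishing with a separate test for each vertex is standard for the stochastic block model [1, 15].

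### 1.4 Overview of Paper

Section 2 proves part 1 of Theorem 3. Section 3 handles wide gaps and builds rough local coordinates. Section 4, the main step, sharpens these coordinates to an arbitrarily small fraction of the critical gap. Section 5 finds the gap and labels the vertices.

From now on we measure lengths in units of $T$, so edges join points at distance at most $1$. The points are independent and uniform on the union $R$ of two squares of side $1/T$. Let $Q$ be the convex hull of $R$. Let $\Gamma$ be the vertical strip between the squares, with width $\kappa$ and axis $\ell_0$. Put

$$\lambda=nT^2/2,\qquad L=\log(1/T),\qquad\text{so that}\qquad 4\lambda\kappa=aL .$$

Thus $\lambda$ is the expected number of points per unit area. A fixed set of $b$ vertices is a *batch of intensity* $\lambda b/n$.

Write $B(x)$ for the unit disk about $x$, $B_r$ for the disk of radius $r$ about the origin, and $|U|$ for area. Let $\mathrm{Ann}(x,r)=\{y:\big||x-y|-1\big|\le r\}$. We will use

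$$|B(x)\triangle B(x+h)|\le4|h|,\qquad |\mathrm{Ann}(x,r)\cap\Gamma|\le Cr\sqrt\kappa\quad(r\le 1/2),\tag{1}$$

and, for a binomial variable $N$ and $0<s<1$, the Chernoff bounds

$$\mathbb P[N\ge k]\le(e\,\mathbb EN/k)^k,\qquad \mathbb P[N\le k]\le s^{-k}e^{-(1-s)\mathbb EN}.\tag{2}$$

## 2 Impossibility: Loose Vertices

The obstruction is a vertex that can jump across the gap without changing the graph.

*Proof (of Theorem 3, part 1).* Let $S=\{x\in R:\mathrm{dist}(x,\Gamma)\le1/\lambda\}$, so that $\lambda|S|=2/T$. For $x\in S$, let $x^*$ be its reflection in $\ell_0$, and set

$$F(x)=\big(B(x)\triangle B(x^*)\big)\cup\{y\in S:|y_2-x_2|\le3\},\qquad z(x)=\lambda|F(x)\cap R|.$$

By (1), $z(x)\le aL+20=O(\log n)$. Call $v$ *loose* if $p_v\in S$ and $F(p_v)$ contains no other point. The set $U$ of loose vertices satisfies

$$\mathbb E|U|=(1+o(1))\,\lambda\int_Se^{-z(x)}dx\ge e^{-20}T^{a-1}\to\infty .$$

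Two vertices at heights within $3$ of each other cannot both be loose. If the heights of $x,x'$ differ by more than $3$, then $F(x)\cap F(x')\subset S$ has area at most $12/\lambda$. If they differ by more than $6$, the intersection is empty.

Hence pairs at height difference at most $6$ contribute $O(\mathbb E|U|)$ to $\mathbb E|U|^2$, and the other pairs contribute at most $(1+o(1))(\mathbb E|U|)^2$. By Chebyshev's inequality, $|U|\ge\frac12\mathbb E|U|$ with high probability.

Reflecting a loose vertex and reversing its label preserves $G$, $U$ and the probability measure. So, given $G$, $U$ and the labels outside $U$, the labels in $U$ are independent and uniform. With high probability, any estimator therefore differs from each of $X$ and $-X$ on at least $|U|/3$ vertices. □

## 3 Coarse Geometry: Counting Neighbors

Put $\tau=(\log n/\lambda)^{1/6}$, which tends to $0$.

### 3.1 Proof: Wide gaps

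**Lemma 4.** *If $\kappa\ge\tau^2$, then exact recovery is solvable in polynomial time.*

*Proof.* Let $\kappa'=\min(\kappa,1)$. We claim that points $x,y$ in different squares satisfy $|(B(x)\triangle B(y))\cap R|\ge\kappa'/6$. This is clear if $|x-y|>2$.

Otherwise, by symmetry, assume that their midpoint is in the upper half of $Q$ and that $x$ is to the right of and below $y$. For unit vectors $u$ with angle in $[-\pi/4,0]$ we have $\langle x-y,u\rangle\ge\kappa/\sqrt2$. So the points $x+ru$ with $1-\kappa'/2<r\le1$ lie in $R\cap B(x)\setminus B(y)$, proving the claim.

For points within distance $\kappa'/100$, the same area is at most $\kappa'/25$. Link two vertices if their neighborhoods differ in at most $\lambda\kappa'/10$ elements. Since $\lambda\kappa'^2\gg\log n$, with high probability no link crosses the gap, all pairs within distance $\kappa'/100$ are linked, and these pairs connect the vertices of each square. □

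### 3.2 Local charts

Assume from now on that $\kappa<\tau^2$ and $a\ge a_0$. Fix $\delta=\min(\varepsilon/20,1/100)$ and a large constant $K\ge100$, to be chosen in Section 5. Constants $C$ may depend on $\delta$ and $K$, but not on constants introduced later. Terms $o(\cdot)$ may depend on all fixed constants.

Split the vertices into a *setup*, a *training* and a *survey* batch, each of intensity $\delta\lambda$, and a *test* batch containing the rest. We ignore rounding of batch sizes.

**Definition 5.** *A chart consists of a set $\Omega\subset Q$, a map $\Phi:\Omega\to\mathbb R^2$, and an isometric choice of coordinates on the plane. For each vertex $v$, the algorithm can decide whether $p_v\in\Omega$ and, if so, compute $\Phi(p_v)$. In the chart's coordinates, its error field is $E(x)=\Phi(x)-x$.*

The coordinates are used only in the analysis. Our charts are computed from adjacencies to certain batches, so they are defined at every point of $\Omega$, whether or not a vertex is there.

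**Lemma 6.** *With high probability, the setup batch yields $O(T^{-2})$ charts $(\Omega,\Phi_0)$ with the following properties.*

1. *In each chart, $B_{K+1/10-o(1)}\subset Q$ and $B_{K+1/2-o(1)}\cap Q\subset\Omega\subset B_{K+1/2+o(1)}$.*
2. *Each error field is $O(\tau)$ uniformly.*
3. *The origins are $(10^{-3}-o(1))$-separated. Every point of $Q$ at distance at least $K+1/10$ from $\partial Q$ is within $10^{-3}+o(1)$ of an origin.*

*Proof.* Tile $Q$ by rectangles with sides in $[\tau,2\tau]$. The gap occupies at most a fraction $\tau$ of each tile, and $\lambda\tau^4\gg\log n$. So with high probability every tile holds $(1+O(\tau))\delta\lambda$ setup points per unit area. Every convex set $U$ of bounded diameter then holds $\delta\lambda(|U\cap Q|+O(\tau))$ setup points.

Call a setup point *deep* if it has at least $\delta\lambda(\pi-C\tau)$ setup neighbors. All setup points at distance at least $1$ from $\partial Q$ are deep, and every deep $y$ has $|B(y)\setminus Q|=O(\tau)$. For $x\in Q$ and deep $y$, counting common setup neighbors thus estimates $|B(x)\cap B(y)|$ within $O(\tau)$. Invert the formula for this area to estimate $|x-y|$. The error is $O(\tau)$ whenever the true or the estimated distance is at most $1.9$.

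Let $\hat d(x,y)$ be the least estimated length of a chain from $x$ to $y$ through deep points, using at most $10K$ links of estimated length at most $1.9$. Always $\hat d(x,y)\ge|x-y|-O(\tau)$.

Also $\hat d(x,y)\le|x-y|+O(\tau)$ if $|x-y|\le K+3$ and $\mathrm{dist}(y,\partial Q)\ge K-2$. Indeed, by convexity, the part of the segment farther than $3/2$ from $x$ stays at distance at least $1.1$ from $\partial Q$, so a chain can follow it.

Call a deep point $o$ *admissible* if at least $\delta\lambda(\pi(K+1/10)^2-C\tau)$ setup points have $\hat d(\cdot,o)\le K+1/10$. This implies $\mathrm{dist}(o,\partial Q)\ge K+1/10-o(1)$, and it is implied by $\mathrm{dist}(o,\partial Q)\ge K+1/10$. Choose a maximal set of admissible points that is $10^{-3}$-separated for $\hat d$.

For each chosen $o$, set $\Omega=\{x\in Q:\hat d(x,o)\le K+1/2\}$. Choose two deep points that form, with $o$, a triangle with estimated sides in $[0.9,1.1]$. Trilateration from these three points, with $o$ at the origin, gives $\Phi_0$. □

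## 4 Fine Geometry: Sharpening the Charts

**Proposition 7.** *Fix $\eta>0$. Using the training batch, we can replace each $\Phi_0$ by a map $\Phi$ so that the following holds with high probability in every chart. After a change of coordinates that moves $\Omega$ by $O(\tau)$, we have $\|E\|_\infty=o(1)$, $\|E\|_2\le\eta L/\lambda$, and*

$$\big|\{x\in\Omega:\mathrm{dist}(x,\gamma)\le|E(x)|\}\big|\le\eta L/\lambda\qquad\text{for every line or unit circle }\gamma .$$

Consequently, if the boundary of a region $U$ lies in $j$ lines or unit circles, then

$$|\Phi^{-1}(U)\,\triangle\,(U\cap\Omega)|\le j\eta L/\lambda.\tag{3}$$

### 4.1 The update and its linearization

Fix a smooth function $\chi$ that is positive on the open disk $B_K$ and zero elsewhere. Integrals $du$ are over the unit circle, whose arc-length measure we denote by $\sigma$. The matrix

$$H(x)=\int\chi(x-u)\,uu^{\mathsf T}du$$

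is smooth and positive definite on $B_{K+3/4}$.

**Definition 8** (Update). *Given a fresh batch of intensity $\mu$ with points $Y_j$, let $\Phi'(x)=\Phi(x)+\mu^{-1}\sum_jk(x,Y_j)$. Here $k(x,y)=0$ for $y\notin\Omega$, and otherwise*

$$k(x,y)=\chi(\Phi(y))\,H(\Phi(x))^{-1}\big(\Phi(x)-\Phi(y)\big)\Big[1(|\Phi(x)-\Phi(y)|\le1)-1(|x-y|\le1)\Big].$$

In other words, a vertex is pushed away from non-neighbors that appear too close, and pulled toward neighbors that appear too far. We will show that the update acts on the error field approximately as

$$(PE)(x)=H(x)^{-1}\int\chi(x-u)\,uu^{\mathsf T}E(x-u)\,du .$$

Call an affine vector field *rigid* if its gradient is antisymmetric. The operator $P$ fixes rigid fields. Let $\Pi$ be the orthogonal projection onto them for the inner product $\langle E,F\rangle_\chi=\int\chi\,E^{\mathsf T}HF$.

**Lemma 9.** *There is $\rho\in[0.9,1)$ such that $\|P^tE-\Pi E\|_2\le C\rho^t\|E\|_2$ for all $t\ge0$. Also $\|PE\|_1\le C\|E\|_1$ and $\|PE\|_4\le C\|E\|_2$.*

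*Proof.* The $L^1$ bound is immediate. For smooth $f$, the Fourier transform of $f\sigma$ is $O((1+|\omega|)^{-1/2})$. So convolution with $uu^{\mathsf T}\sigma$ gains half a derivative in $L^2$, and Sobolev embedding gives the $L^4$ bound. It also follows that $P$ is compact on the Hilbert space defined by $\langle\cdot,\cdot\rangle_\chi$. On that space $P$ is self-adjoint, and

$$\langle E,(I\mp P)E\rangle_\chi=\frac12\iint\chi(x)\chi(x-u)\,\langle E(x)\mp E(x-u),u\rangle^2\,du\,dx .$$

Thus its spectrum lies in $[-1,1]$. The eigenspaces $V_\pm$ for $\pm1$ are finite-dimensional. By repeated smoothing, their elements extend smoothly to a neighborhood of the closed disk. They are characterized by

$$\langle E(x)\mp E(y),x-y\rangle=0\qquad\text{for }x,y\in B_K,\ |x-y|=1 .$$

This condition is preserved by rotations and by $\partial_1,\partial_2$. The joint eigenvalues of $\partial_1,\partial_2$ on the complexification of $V_\pm$ form a finite rotation-invariant subset of $\mathbb C^2$, so they are zero. Hence $V_\pm$ consists of polynomials.

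If $V_-\ne0$, differentiating would give a nonzero constant in $V_-$, which is impossible. The affine elements of $V_+$ are exactly the rigid fields. If $V_+$ had an element of higher degree, it would have one of degree exactly two. For that element, $\partial_i\partial_jE_k$ would be symmetric in $i,j$ and antisymmetric in $j,k$, and therefore zero. So $V_+$ is the space of rigid fields.

The spectral theorem now gives exponential convergence to $\Pi$ in the weighted space. One more application of $P$, which is bounded from that space to $L^2(B_{K+3/4})$, proves the lemma. □

### 4.2 Proof: One step

By a *curve* we mean a line, or a circle with radius in $[1/2,2]$. Let $N(\gamma,r)=\{x\in\Omega:\mathrm{dist}(x,\gamma)\le r\}$, and define

$$\|E\|_*^2=\sup_{\text{curves }\gamma}\ \lambda\int_{N(\gamma,1/\lambda)}|E|^2 .$$

Covering $\Omega$ by parallel strips gives $\|E\|_2\le C\|E\|_*$.

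Suppose that $\max(\|E\|_*,1/\lambda)\le w$ and $\|E\|_\infty=o(1)$. Then for every line or unit circle $\gamma$ and every $s\ge1$,

$$\begin{aligned}\big|\{y:\mathrm{dist}(y,\gamma)\le2|E(y)|,\ |E(y)|>sw\}\big|&\le Cw/s,\\ \big|\{y:\mathrm{dist}(y,\gamma)\le2|E(y)|\}\big|&\le Cw.\end{aligned}\tag{4}$$

To see this, note that $\int_{N(\gamma,r)}|E|^2\le Crw^2$ for $1/\lambda\le r\le1/4$. The relevant points with $|E|\in(t,2t]$ lie in $N(\gamma,4t)$, so they have area at most $Cw^2/t$. Summing over $t=2^isw$ gives the first bound. Taking $s=1$ and adding $N(\gamma,2w)$ gives the second.

Put $\Lambda=(\log n)/L\ge1$. If $T\le n^{-1/4}$, then $\Lambda\le4$. Otherwise $\tau\le n^{-1/13}$, while $\Lambda=o(\log n)$. So in all cases

$$\Lambda=o(\log(1/\tau)).\tag{5}$$

**Lemma 10.** *Suppose that $L/\mu\le w=O(\tau)$, $\|E\|_*\le w$ and $\|E\|_\infty\le\Lambda w$. With probability $1-O(n^{-5})$, after modification on a set of area at most $n^{-5}$, the updated error field $E'$ satisfies:*

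*(i) $\|E'-PE\|_2=o(w)$;*

*(ii) $\|E'\|_\infty\le C\|E\|_*+C\Lambda\sqrt{wL/\mu}+o(w)$;*

*(iii) $\|E'\|_*\le C\theta w+C\theta^{-5}\|E\|_2+o(w)$ for each fixed $\theta\in(0,1]$.*

We will apply the lemma $O(n\log n)$ times in total. With high probability no point of a later batch falls in a modified set, so the modifications do not affect the algorithm.

*Proof.* Put $W=\Lambda w$. The kernel $k(x,y)$ is bounded, and it vanishes unless $y\in\mathrm{Ann}(x,2W)$. Let $\xi=E'-\mathbb EE'$, where the expectation is over the new batch. Write $1_B$ for the indicator of the unit disk about the origin, and define

$$(\mathcal ME)(x)=E(x)+H(x)^{-1}\!\int\chi(y)(x-y)\Big[1_B\big(x-y+E(x)-E(y)\big)-1_B(x-y)\Big]dy .$$

Replacing the smooth factors in $k$ by their values at $x,y$ costs $O(W^2)$. Filling in the gap costs $O(W\sqrt\kappa)$, by (1). Both are $o(w)$ by (5). So, uniformly on $\Omega$,

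$$E'=\mathcal ME+\xi+o(w).$$

We postpone the proofs of three claims.

**Claim 11.** *With probability $1-O(n^{-5})$, we have $\|\xi\|_*=o(w)$, and $|\xi|\le C\Lambda\sqrt{wL/\mu}$ outside a set of area $n^{-5}$.*

**Claim 12.** $\|\mathcal ME-PE\|_1=o(w)$.

**Claim 13.** *For every curve $\gamma$, measurable set $Z$ and $r\le1/4$,*

$$\lambda\int_{N(\gamma,1/\lambda)}|Z\cap\mathrm{Ann}(x,r)|\,dx\le Cr|Z|^{1/2}.$$

Set $\xi=0$ on the exceptional set of Claim 11.

If $E(y)$ is deleted from the integral defining $\mathcal ME$, that integral becomes $-H(x)E(x)+O(W^2)$. Therefore

$$|\mathcal ME(x)|\le C\,\big|\{y:\mathrm{dist}(y,\partial B(\Phi(x)))\le|E(y)|\}\big|+o(w).\tag{6}$$

Since $1/\lambda=o(w)$, (4) gives $\|\mathcal ME\|_\infty\le C\|E\|_*+o(w)$. This proves (ii). With Lemma 9 it also gives $\|\mathcal ME-PE\|_4\le Cw$. Interpolating with Claim 12 proves (i).

For (iii), let $\beta=\theta^2$ and $Z=\{|E|>\beta w\}$, so that $|Z|^{1/2}\le\|E\|_2/(\beta w)$. In (6), the points with $|E(y)|\le\beta w$ contribute $O(\beta w)$. By (4), so do the points with $|E(y)|>w/\beta$. If $|E(x)|\le w/\beta$, all remaining points lie in $Z\cap\mathrm{Ann}(x,2w/\beta)$.

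The points $x\in N(\gamma,1/\lambda)$ with $|E(x)|>w/\beta$ have area at most $\beta^2/\lambda$. So Claim 13 gives

$$\lambda\int_{N(\gamma,1/\lambda)}|\mathcal ME|\le C\beta w+C\beta^{-2}\|E\|_2+o(w).$$

Multiply by $\|\mathcal ME\|_\infty\le Cw$ and take square roots. Item (iii) follows from $\theta^{-2}\sqrt{w\|E\|_2}\le\theta w+\theta^{-5}\|E\|_2$. □

*Proof (of Claim 11).* For fixed $x$, the vector $\xi(x)$ is a sum of independent centered terms of size $O(1/\mu)$, with total variance $O(W/\mu)$. Bernstein's inequality gives the pointwise bound with probability $1-n^{-10}$. Fubini's theorem and Markov's inequality then bound the exceptional area.

For the norm, there is a fixed family of $O(\lambda^3)$ curves $\gamma$ such that every tube of width $1/\lambda$ lies in some $N(\gamma,2/\lambda)$. Fix one of these, and let $\nu$ be $\lambda$ times area on $N(\gamma,2/\lambda)$. It suffices to show, for each fixed $\theta\in(0,1)$, that $\|\xi\|_{L^2(\nu)}\le C\theta w$ except with probability $n^{-\omega(1)}$.

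Put $h=W^{3/4}$. If $\gamma$ is a circle, first separate the batch points within distance $h$ of its center. Their expected number is at most $\pi\mu h^2=o(\mu w)$. By (2) and (5), their number exceeds $\theta\mu w$ with probability at most

$$(C\Lambda W^{1/2}/\theta)^{\theta L}=n^{-\omega(1)}.$$

Otherwise their centered contribution to $\xi$ is $O(\theta w)$ everywhere.

For any other $y$, the law of cosines gives $\nu(\mathrm{Ann}(y,2W))\le C\sqrt{W/h}=CW^{1/8}$. The same bound holds for all $y$ if $\gamma$ is a line. So each remaining centered summand has $L^2(\nu)$ norm at most $b=CW^{1/16}/\mu$.

Let $S$ be the norm of the sum of these summands. Let $V$ be the supremum, over unit vectors $f\in L^2(\nu)$, of the variance of the inner product of $f$ with that sum. Bousquet's form of Talagrand's inequality [7] states that

$$\mathbb P[S\ge\mathbb ES+t]\le\exp\Big(-\frac{t^2}{2V+4b\,\mathbb ES+bt}\Big).$$

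If $k(x,y)\ne0$, then $\big||x-y|-1\big|\le|E(x)|+|E(y)|$. By (4), the support of $k(x,\cdot)$ thus has area at most $C(w+|E(x)|)$. Hence

$$\mathbb ES\le C\sqrt{w/\mu}=o(w),\qquad V\le Cb\,\sup_f\int|f|\,(w+|E|)\,d\nu\le Cbw .$$

For $t=\theta w$, the probability is at most $\exp(-c\theta^2LW^{-1/16})$, which is $n^{-\omega(1)}$ by (5). □

*Proof (of Claim 12).* Fix $s\ge1$, and replace $E$ by zero wherever $|E|>sw$. This changes $PE$ by $O(w/s)$ in $L^1$. It changes $\mathcal ME$ by $O(w)$ on a set of area $O(s^{-2})$, and by $O(w/s)$ elsewhere, by (4). Since $s$ is arbitrary, we may assume that $|E|\le sw$.

Fix $\theta>0$. Partition $\Omega$ into sets $A_1,\dots,A_J$, with $J=J(s,\theta)$, such that $|E/w-e_i|\le\theta$ on $A_i$ for vectors $|e_i|\le s$. Let $x\in A_i$, $y\in A_j$, $z=x-y$ and $h=e_i-e_j$. The bracket in $\mathcal ME$, divided by $w$, differs from

$$f_h(z)=w^{-1}\big(1_B(z+wh)-1_B(z)\big)$$

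by at most

$$g_h(z)=w^{-1}\,1\big(\big||z+wh|-1\big|\le2\theta w\big).$$

The Fourier transforms of $f_h$ and $g_h$ are $O((1+|\omega|)^{-1/2})$, uniformly in small $w$ and bounded $h$. As $w\to0$, they converge locally uniformly to the transforms of $-\langle h,u\rangle\sigma$ and $4\theta\sigma$. Because of the decay, the convergence is uniform. So the corresponding convolution operators converge in $L^2$ operator norm.

Apply these operators to $\chi1_{A_j}$ and $y\chi1_{A_j}$, restrict to $A_i$, and sum over the $J^2$ pairs. The $g_h$ terms total $O(\theta)+o(1)$ in $L^1$. Undoing the rounding in the limit of the $f_h$ terms costs another $O(\theta)$. So, up to $O(\theta w)+o(w)$ in $L^1$,

$$\mathcal ME(x)=E(x)-H(x)^{-1}\!\int\chi(x-u)\,u\,\langle E(x)-E(x-u),u\rangle\,du=PE(x).$$

These estimates are uniform over the partition, and $\theta$ is arbitrary. □

*Proof (of Claim 13).* Slice the tube into parallel lines or concentric circles, and slice the annulus into circles. Fix a slice $c(t)$ of the tube, parametrized by arc length, and a radius $s\in[3/4,5/4]$. It suffices to bound the measure of $\{(t,u):c(t)+su\in Z\}$ by $C|Z|^{1/2}$.

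The map $(t,u)\mapsto c(t)+su$ is at most two-to-one, except possibly over one point. Its Jacobian is $s|\langle c'(t),u\rangle|$, which is less than $\beta$ on a set of measure $O(\beta)$. The area formula gives the bound $C(\beta+|Z|/\beta)$. Take $\beta=|Z|^{1/2}$. □

### 4.3 Proof: Iterating the update

*Proof (of Proposition 7).* A *round* consists of a constant number $m$ of updates, each with a fresh batch of the same intensity $\mu$. Let $E_t$ be the error after $t$ of them, and put

$$w_t=\max\big(\|E_t\|_*,\ \|E_t\|_\infty/\Lambda,\ L/\mu\big).$$

Suppose that $w_0\le M=O(\tau)$.

The rigid field $\Pi E_0$ has size $O(M)$, so some isometry equals $x+\Pi E_0(x)+O(M^2)$ on $B_{K+1}$. Change coordinates by this isometry. Since $\Pi$ is given by integration against smooth functions supported in $B_K$, we now have $\Pi E_0=O(M^2)$ and $w_0\le CM$.

Lemma 10 gives $w_{t+1}\le Cw_t$, so all its $o(w_t)$ terms are $o(M)$ during the round. Item (i) and Lemma 9 then give $\|E_t\|_2\le C\rho^tM$ for $t\le m$ and large $n$. By item (iii),

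$$\|E_{t+1}\|_*\le C\theta w_t+C\theta^{-5}\rho^tM.\tag{7}$$

By item (ii),

$$\|E_{t+2}\|_\infty/\Lambda\le C\|E_{t+1}\|_*+w_{t+1}/8+CL/\mu+o(M).$$

Taking $\theta$ small, independently of $m$, we obtain

$$w_{t+2}\le\tfrac14(w_t+w_{t+1})+C\rho^tM+CL/\mu .$$

Since $\rho\ge0.9$, induction gives $w_t\le C(\rho^tM+L/\mu)$. Now use (7) with $\theta=\rho^{m/6}$. For some $C_1\ge1$ independent of $m$,

$$w_m\le C_1(\rho^mM+L/\mu),\qquad\|E_m\|_*\le C_1\rho^{m/6}M.\tag{8}$$

Choose $m$ with $C_1\rho^m\le1/4$, and take $\mu=4C_1L/M$. Then a round halves the bound $M$. Let $M_*=8C_1mL/(\delta\lambda)$, and run rounds with $M=2^JM_*,2^{J-1}M_*,\dots,M_*$. Here $J$ is chosen so that $2^JM_*=O(\tau)$ dominates the initial error from Lemma 6.

The total intensity used is at most $8C_1mL/M_*=\delta\lambda$, so the training batch suffices. All charts can share the same batches. The changes of coordinates total $O(\tau)$.

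At the end, (8) gives $\|E\|_*\le Cm\rho^{m/6}L/\lambda$. Since $m\rho^{m/6}\to0$ and $L\to\infty$, the proposition follows from (4) for large $m$. □

## 5 Exact Recovery for the SGBM

Choose $K$ large and then $\eta$ small, in terms of $\delta$ and $a_0$. Condition on setup and training batches for which Lemma 6 and Proposition 7 hold.

### 5.1 Proof: Finding the gap

We will look for a nearly empty strip in each chart. When $L=o(\log n)$, a union bound over all strips is too costly. So we first use a side of $Q$ to shorten the list of candidates.

**Lemma 14.** *Using the survey batch, we can compute a list of $O(T^{-14})$ lines for each chart. With high probability, whenever $\ell_0$ meets $B_1$ in a chart, some line on that chart's list has angle and offset within $O(1/\lambda)$ of those of $\ell_0$.*

*Proof.* Discretize angles and offsets with mesh $1/\lambda$. If $\lambda\le T^{-6}$, list all $O(\lambda^2)$ grid lines meeting $B_2$. So assume $\lambda>T^{-6}$.

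*Locating a side.* Take a sub-batch of intensity $T\lambda$. In each chart, form the convex hull of the estimates $\Phi(p_v)$ of this sub-batch. Record the supporting line at the boundary point nearest the origin.

Consider one chart at mid-height whose origin is at distance $K+1/10$ from the left side of $Q$, both up to $1/500$. For this paragraph, use coordinates in which that side is $\{x_1=0\}$, $Q$ lies to its right, and the foot of the perpendicular from the chart's origin is $0$. Put $\zeta=T^{-2}/\lambda$. By (3), the expected number of estimates with $x_1<0$ is at most $T\eta L\to0$. Again by (3), with high probability there is an estimate in each of

$$[0,\zeta]\times[1,2]\qquad\text{and}\qquad[0,\zeta]\times[-2,-1].$$

With high probability the hull is within Hausdorff distance $o(1)$ of $\Omega$. So the recorded line is $x_1=f(x_2)$ for an affine $f$, and it touches the hull within $o(1)$ of $0$. We have $f\ge0$ at the touching point, and $f\le\zeta$ somewhere in each of $[1,2]$ and $[-2,-1]$. Thus both coefficients of $f$ are $O(\zeta)$.

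*Passing between charts.* There are $O(T^{-2})$ pairs of charts whose origins are within estimated distance $1$. For each pair, take the first survey vertices whose $\Phi_0$-values in the first chart are within $1/10$ of $(0,0)$, $(1,0)$ and $(0,1)$.

Each such point is uniform on a set whose area is bounded below. By the $L^2$ bound in Proposition 7, its error in both charts is at most $T^{-2}L/\lambda$, except with probability $O(T^4)$. So with high probability these triples determine all the transition isometries, with error $O(T^{-3}/\lambda)$ on the charts.

Any two charts are joined by a chain of $O(1/T)$ such pairs, and $Q$ has diameter $O(1/T)$. Composing therefore gives every transition isometry with error $O(T^{-5}/\lambda)$ on all of $Q$.

*The list.* Transport every recorded line to the given chart, and take its two parallels at distance $1/T+\kappa/2$. One of these $O(T^{-2})$ lines approximates $\ell_0$ within $O(T^{-5}/\lambda)$. List all grid lines whose parameters are within $T^{-6}/\lambda$ of one of them. □

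Say that a chart *fires* if some listed line $\ell$ passes within $1/100$ of its origin, and the strip of width $\kappa$ about $\ell$ contains at most $L$ estimates of test vertices. A firing chart keeps one such $\ell$.

**Lemma 15.** *With high probability, every chart whose origin is within $1/200$ of $\ell_0$ fires. Moreover, in every firing chart, the signed distances to $\ell$ and to $\ell_0$, suitably oriented, differ by at most $5\delta\kappa$ on $B_{K+1}$.*

*Proof.* Condition on the survey batch, so that each strip count is binomial. For the line supplied by Lemma 14, the mean is at most $2\eta L+O(1)$, by (3). For small $\eta$, the count exceeds $L$ with probability at most $T^{20}$, by (2). This proves the first statement.

Parametrize a listed line $\ell$ passing within $1/100$ of the origin by arc length $t$, starting from its point nearest the origin. Let $f(t)$ be the signed distance to $\ell_0$. If $|f|\le4\delta\kappa$ on $[-K-2,K+2]$, then $\ell$ satisfies the conclusion. Suppose not. Since $f$ is affine, $|f|>\delta\kappa$ on a subset of $[-K+1,K-1]$ of measure at least $K-2$.

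If $|f'|\le\sqrt\delta$, the cross-section of the strip at each such $t$ has length at least $\delta\kappa/2$ outside $\Gamma$. If $|f'|>\sqrt\delta$, the cross-section misses $\Gamma$ entirely, except for a set of $t$ of measure $o(1)$. In both cases the strip meets $B_K\setminus\Gamma$ in area at least $\delta\kappa K/3$.

Since $\lambda\kappa\ge a_0L/4$, (3) shows that the mean count is at least $50L$ for large $K$. By (2), the count is at most $L$ with probability at most $T^{20}$. A union bound over $O(T^{-16})$ pairs of a chart and a line completes the proof. □

### 5.2 Solution to Exact Recovery

Call $v$ *central* if, in some firing chart, $\Phi_0(p_v)$ lies in $B_{K+1/4}$ and within $3/5$ of $\ell$. By Lemmas 6 and 15, every vertex within $0.55$ of $\ell_0$ is central, and every central vertex is within $0.65$ of $\ell_0$.

**Algorithm.**

1. Delete the central vertices, and give opposite labels to the two remaining components.
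2. In each firing chart, match the sides of $\ell$ to the labels, using any non-central vertex in $\Omega$.
3. For each central $v$, use the firing chart that minimizes $|\Phi_0(p_v)|$. The *candidates* are the points $q\in\lambda^{-1}\mathbb Z^2$ within $\sqrt\tau$ of $\Phi_0(p_v)$ and at distance at least $(1/2-6\delta)\kappa$ from $\ell$. Label $v$ by the side of a candidate that minimizes
$$\mathrm{cost}(q)=\#\big\{\text{test vertices }u\ne v:\ p_u\in\Omega,\ \ 1(|q-\Phi(p_u)|\le1)\ne1(u\sim v)\big\}.$$

*Proof (of Theorem 3, part 2).* Lemma 4 covers $\kappa\ge\tau^2$, so it remains to analyze the algorithm.

No edge between non-central vertices crosses the gap. The non-central vertices on each side are connected, because the setup points are $O(\tau)$-dense in $Q$. Hence steps 1 and 2 are correct, up to a global sign.

Let $v$ be within $0.65$ of $\ell_0$, and put $r_v=\kappa+\mathrm{dist}(p_v,\Gamma)$. Set $c_v=4$ if $p_v$ is at distance at least $K+1$ from the top and bottom of $Q$, and $c_v=1$ otherwise. In the chosen chart, $|p_v|\le1$ in the first case and $|p_v|\le K+0.3$ in the second. Only $O(1)$ charts satisfy this bound, so we fix one and take a union bound.

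In the first case, $B_{K-0.1}$ contains all of $\partial B(p_v)$. In the second, it contains an arc of length $2\pi/3$. For any unit vector $e$, the integral of $|\langle e,u\rangle|$ is $4$ over the whole circle, and at least $1$ over such an arc. Using (1) to remove the gap, we get

$$\big|\big(B(q)\triangle B(p_v)\big)\cap\Omega\setminus\Gamma\big|\ge(c_v-o(1))\,|q-p_v|\qquad\text{for }|q-p_v|\le2\sqrt\tau .\tag{9}$$

Let $q_0$ be the grid point nearest $p_v$. By Lemma 15, and since $1/\lambda=o(\kappa)$, it is a candidate on the correct side. Every candidate on the wrong side has $|q-p_v|\ge(1-11\delta)r_v$. Put $k_v=\delta^2\lambda r_v$. If $v$ is mislabelled, then one of the following occurs:

(a) $\mathrm{cost}(q_0)>k_v$;

(b) some grid point $q$ with $(1-11\delta)r_v\le|q-p_v|\le2\sqrt\tau$ has $\mathrm{cost}(q)\le k_v$.

These events do not refer to $\ell$. We may therefore bound them conditionally only on $p_v$ and the setup and training batches. Each cost is then binomial.

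By (1) and (3), $\mathrm{cost}(q_0)$ has mean at most $2\eta L$. Since $k_v\ge\delta^2a_0L/4$, (2) shows that, for small $\eta$,

$$\mathbb P[\text{(a)}]\le\Big(\frac{8e\eta}{\delta^2a_0}\Big)^{k_v}\le e^{-4\lambda r_v}.$$

For $q$ as in (b), (3) and (9) show that the mean cost is at least $(c_v-20\delta)\lambda|q-p_v|$, again for small $\eta$. By (2) with $s=\delta$,

$$\mathbb P[\mathrm{cost}(q)\le k_v]\le\exp\big(\delta\lambda r_v-(c_v-24\delta)\lambda|q-p_v|\big).$$

Summing over the grid gives

$$\mathbb P[\text{(a) or (b)}]\le C\exp\big(-(c_v-70\delta)\lambda r_v\big).$$

This bound depends only on $p_v$, so we can integrate over $p_v$ and sum over $v$. The vertices with $c_v=1$ occupy a bounded range of heights. The expected number of them for which (a) or (b) occurs is $O(e^{-(1-70\delta)\lambda\kappa})=o(1)$, so with high probability none is mislabelled. For the vertices with $c_v=4$, the expected number is at most

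$$\frac{C\lambda}{T}\int_0^\infty e^{-(4-70\delta)\lambda(\kappa+s)}\,ds\le C\,T^{(1-18\delta)a-1}.$$

This is $o(T^{(1-\varepsilon)a-1})$, because $\varepsilon\ge20\delta$ and $a\ge a_0$. Markov's inequality completes the proof. □

## References

[1] E. Abbe, A. S. Bandeira, and G. Hall. "Exact recovery in the stochastic block model". In: *IEEE Transactions on Information Theory* 62 (2016).

[2] E. Abbe, E. Boix, P. Ralli, and C. Sandon. "Graph powering and spectral robustness". arXiv:1809.04818.

[3] T. Ameen and N. Maitra. "Estimating community boundaries in geometric random graphs". arXiv:2608.12054.

[4] E. Arias-Castro, A. Channarond, B. Pelletier, and N. Verzelen. "On the estimation of latent distances using graph distances". arXiv:1804.10611.

[5] F. S. Beckman and D. A. Quarles. "On isometries of Euclidean spaces". In: *Proceedings of the American Mathematical Society* 4 (1953).

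[6] E. Boix. "Clustering in the Geometric Block Model". PACM Certificate Independent Work, Princeton University.

[7] O. Bousquet. "A Bennett concentration inequality and its application to suprema of empirical processes". In: *Comptes Rendus Mathématique* 334 (2002).

[8] V. Dani, J. Díaz, T. P. Hayes, and C. Moore. "Reconstruction of random geometric graphs: Breaking the Ω(r) distortion barrier". arXiv:2107.14323.

[9] J. Díaz, C. McDiarmid, and D. Mitsche. "Learning random points from geometric graphs or orderings". arXiv:1809.09879.

[10] M. Fernandez V and Y. Zhu. "Spectral concentration and recovery in sparse high-dimensional random geometric graphs". arXiv:2607.14304.

[11] S. Galhotra, A. Mazumdar, S. Pal, and B. Saha. "Community recovery in the geometric block model". In: *Journal of Machine Learning Research* 24 (2023).

[12] J. Gaudio, X. Niu, and E. Wei. "Exact community recovery in the geometric SBM". In: *SODA* (2024).

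[13] L. Jacques, J. N. Laska, P. T. Boufounos, and R. G. Baraniuk. "Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors". In: *IEEE Transactions on Information Theory* 59 (2013).

[14] P. Jain, P. Netrapalli, and S. Sanghavi. "Low-rank matrix completion using alternating minimization". In: *STOC* (2013).

[15] E. Mossel, J. Neeman, and A. Sly. "Consistency thresholds for the planted bisection model". In: *STOC* (2015).

[16] F. Yu and Y. Su. "Exact recovery in the geometric block model via graph repair". arXiv:2612.38401.
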